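\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Pib}{\overline{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
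\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{A sharp restricted isometry threshold for the KL exponent of squared F-norm regularized factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the Kurdyka--{\L}ojasiewicz (KL) exponent of the squared F(robenius)-norm regularized factorized least squares function can be at its global minimizers. Suppose that an $n\times m$ matrix of rank $r$, with $16\le4r\le n\le m$, is observed without noise through an operator whose restricted isometry constant of order $4r$ is $\delta$, and that the factors have $r$ columns. We show that the worst-case exponent jumps at $\delta=1/\sqrt{r+1}$. Below this value, the exponent is $1/2$ for all but at most $r$ regularization parameters, where it is $3/4$. For every larger $\delta$, there is an instance whose minimizer is unique up to rotation and has exponent at least $1-2^{-2-\delta rn/32}$. No exponent exceeds $1-9^{-r(n+m)}$, so the order $rn$ is optimal for fixed $\delta$ and $m=O(n)$. When $\delta^2r\ge12$, exponents exponentially close to $1$ can persist on any prescribed compact interval of positive parameters, and for all small positive parameters if the true rank is $r-2$.
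\end{abstract}

\section{Introduction}\label{sec1}

Let $M^*\in\R^{n\times m}$ be an unknown matrix of rank $r^*\ge1$, observed as $y=\A(M^*)+\omega$, where $\A\colon\R^{n\times m}\to\R^p$ is a sampling operator and $\omega$ is noise. With $f(X):=\frac12\|\A(X)-y\|^2$ and $\lambda>0$, a standard estimator solves
\begin{equation}\label{convex}
\min_{X\in\R^{n\times m}}\big\{F_\lambda(X):=f(X)+\lambda\|X\|_*\big\}.
\end{equation}
For large matrices, one chooses $r\ge r^*$ and applies a first-order method to the factored form
\begin{equation}\label{factored}
\min_{U\in\R^{n\times r},\,V\in\R^{m\times r}}\Big\{\Phi_\lambda(U,V):=f(UV^\T)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.
\end{equation}
The local speed of such methods is governed by the KL exponent of $\Phi_\lambda$. The exponent $1/2$ gives a linear rate, and the guaranteed rate becomes arbitrarily slow as the exponent approaches $1$.

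Tao, Pan and Bi \cite{TPB}, extending a noiseless result of \cite{ZhangSo}, considered full sampling with $r=r^*$ and a spectral gap. They proved that $\Phi_\lambda$ has exponent $1/2$ at its global minimizers for almost all $\lambda$. For a general $\A$ they obtained the exponent $1/2$ under a calmness condition \cite[Theorem 4.2]{TPB}. The proof of that theorem shows that the critical point is isolated, so by rotation invariance it covers only the origin when $r\ge2$. On the other hand, their statistical error bound needs only a restricted isometry property (RIP) with constant below $19/119$. This raises the question of whether a small RIP constant also preserves the exponent $1/2$ for almost all $\lambda$, and if so, how small it has to be.

Later work has treated several neighboring questions. Chen, Jiang and Wang \cite{CJW} identified the exceptional parameters for wide, fully sampled regularized linear networks, and Chen, Sun and Zhang \cite{CSZ} obtained a conditional exponent $1/2$ for Schatten quasi-norm models. For $\lambda=0$ and $\omega=0$, Josz and Ouyang \cite{JO} showed that under RIP the exponent is $1/2$ if $r=r^*$ and at most $3/4$ if $r>r^*$; see \cite{ERA} for worst-case exponents in deep factorization. For factored semidefinite programs, Ding \cite{Ding} related quadratic growth to strict complementarity and higher-order growth to the singularity degree. Another line of work determines sharp RIP conditions for benign landscapes and for recovery \cite{OPY,MZ}. Closest to our positive result is that of McRae \cite{McRae}, who showed that the solution of \eqref{convex} has rank at most $(1+25\delta^2)r^*$ when $\omega=0$ and the RIP constant satisfies $\delta\le1/16$. These results do not determine the exponent of $\Phi_\lambda$ under RIP.

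We show that for $r=r^*$ no absolute RIP constant suffices, even without noise, and we find the exact threshold. Let $r=r^*\ge4$ and $4r\le n\le m$. Let $\Theta(\delta)$ be the supremum of the KL exponent at global minimizers over all $\lambda>0$ and all noiseless instances having the $4r$-RIP with constant $\delta$. Corollary \ref{cor-main} states that
\begin{equation}\label{dichotomy}
\begin{cases}
\Theta(\delta)=3/4&\text{if }0\le\delta\le1/\sqrt{r+1},\\[2pt]
1-2^{-2-\delta rn/32}\le\Theta(\delta)\le1-9^{-r(n+m)}&\text{if }1/\sqrt{r+1}<\delta<1.
\end{cases}
\end{equation}
The last upper bound holds for every quartic in $r(n+m)$ variables \cite{DK}. Thus, for fixed $\delta$ above the threshold and $m=O(n)$, the quantity $\log\frac1{1-\Theta(\delta)}$ has the largest order that a quartic can have.

Strictly below the threshold, the conclusion of \cite{TPB} extends to partial sampling with at most $r^*$ exceptional parameters. This holds for every $r\ge r^*$, given RIP of order $r+r^*+1$, and also with noise if $\lambda$ exceeds an explicit multiple of $\|\A^*(\omega)\|$ (Theorem \ref{thm-below}). When $\delta^2r\ge12$, discarding a null set of parameters does not help, since large exponents can persist on any prescribed compact interval (Theorem \ref{thm-interval}). With two spare columns they can persist for all small $\lambda>0$, although the exponent at $\lambda=0$ is at most $3/4$.

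Repeated squaring is the classical source of large {\L}ojasiewicz exponents \cite{Kollar,Sturm}. To fit many squarings into one matrix product, we adapt the index pattern of Strassen's degeneration of matrix multiplication \cite{Strassen}. The main difficulty is that a nearly isometric loss penalizes every direction, so a system of equations cannot simply be written into $\A$. We overcome this with a strengthened Eckart--Young inequality whose equality set is a hyperboloid (Lemma \ref{lem-EY}). One additional measurement then turns the resulting noisy instance into a noiseless one. Optimizing this measurement gives the constant $1/\sqrt{r+1}$, which is also known as the sharp RIP constant for orthogonal matching pursuit \cite{Mo}.

\medskip\noindent
{\bf Notation.} We assume $n\le m$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$. On other Euclidean spaces $\|\cdot\|$ is the Euclidean norm, and for linear maps it is the induced norm. We write $\Sy^k$ for the symmetric $k\times k$ matrices and $X_+$ for the positive semidefinite (PSD) part of $X\in\Sy^k$. Block diagonal matrices are written $\Diag(\cdot,\ldots,\cdot)$, and $X_{JH}$ is the submatrix with rows in $J$ and columns in $H$. A pair $(U,V)$ is identified with the stacked matrix $W=(U;V)$.

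\section{Preliminaries}\label{sec2}

\subsection{Restricted isometry property}

\begin{definition}
The operator $\A$ has the $k$-RIP with constant $\delta\in[0,1)$ if
\[
(1-\delta)\|X\|_F^2\le\|\A(X)\|^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\rank X\le k.
\]
\end{definition}

Put $\nu:=\delta\sqrt{r^*}/\sqrt{1-\delta^2}$, so that $\nu<1$ if and only if $\delta<1/\sqrt{r^*+1}$. The threshold enters Section \ref{sec3} only through the following form of the Kantorovich--Wielandt inequality.

\begin{lemma}\label{lem-angle}
Let $\A$ have the $(2r^*+1)$-RIP with constant $\delta$. Suppose that $\rank D\le2r^*$ and $\|\A(D)\|^2\le b\sqrt{r^*}\|D\|_F$ for some $b\ge0$. If $K$ has rank one, $\|K\|_F=1$ and $\ip KD\le0$, then $\ip{\A(K)}{\A(D)}\le b\nu$.
\end{lemma}
\begin{proof}
We may assume $D\ne0$. Let $\mathcal H$ be the compression of $\A^*\A$ to the span of $D$ and $K$. Put $D_0=D/\|D\|_F$ and $u=\ip{D_0}{\mathcal HD_0}$. The RIP gives $\|\mathcal HD_0-D_0\|_F\le\delta$, and hence
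\[
\|\mathcal HD_0\|_F^2\le2u-(1-\delta^2)\le u^2/(1-\delta^2).
\]
Therefore
\[
\ip K{\mathcal HD_0}\le\ip K{\mathcal HD_0-uD_0}\le\big(\|\mathcal HD_0\|_F^2-u^2\big)^{1/2}\le u\delta/\sqrt{1-\delta^2}.
\]
Multiply by $\|D\|_F$ and use $u\|D\|_F\le b\sqrt{r^*}$.
\end{proof}

\subsection{Properties of the convex problem}

All solutions $X$ of \eqref{convex} have the same image under $\A$, so $R_\lambda:=\A^*(y-\A(X))$ is well defined. Solutions are bounded locally uniformly in $\lambda>0$, and limits of solutions are solutions. Hence $R_\lambda$ is continuous in $\lambda$. The optimality condition reads
\begin{equation}\label{opt}
\|R_\lambda\|\le\lambda,\qquad\ip{R_\lambda}X=\lambda\|X\|_*.
\end{equation}
Let $s(\lambda)$ be the number of singular values of $R_\lambda$ equal to $\lambda$. Let $P$ and $Q$ have $s(\lambda)$ orthonormal columns with $R_\lambda Q=\lambda P$ and $R_\lambda^\T P=\lambda Q$. By \eqref{opt}, every solution has the form
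\begin{equation}\label{form}
X=PCQ^\T\quad\text{with }C\in\Sy^{s(\lambda)}\text{ PSD}.
\end{equation}
We also use the following consequence of the subgradient inequality for the nuclear norm:
\begin{equation}\label{nuc}
\|X\|_*-\|X'\|_*\le\sqrt{\rank X}\,\|X-X'\|_F.
\end{equation}

\subsection{KL exponent of $\Phi_\lambda$}

Let $\mathcal W_\lambda$ be the compact set of global minimizers of $\Phi_\lambda$, and put $e(W):=\Phi_\lambda(W)-\min\Phi_\lambda$.

\begin{definition}
The function $\Phi_\lambda$ has the KL property of exponent $\theta\in(0,1)$ at $\overline W\in\mathcal W_\lambda$ if there is $c>0$ such that $\|\nabla\Phi_\lambda(W)\|_F\ge c\,e(W)^\theta$ for all $W$ near $\overline W$. We denote by $\theta_\lambda$ the infimum of the exponents that are valid at all points of $\mathcal W_\lambda$.
\end{definition}

We use two known facts. First, the KL property of exponent $\theta$ at $\overline W$ implies that
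\begin{equation}\label{growth}
e(W)\ge c'\dist(W,\mathcal W_\lambda)^{1/(1-\theta)}
\end{equation}
near $\overline W$ for some $c'>0$; see \cite[Fact 2.5]{JO}. Second, by D'Acunto and Kurdyka \cite{DK}, a polynomial of degree $d\ge2$ in $v$ variables satisfies the {\L}ojasiewicz gradient inequality with exponent $1-[d(3d-3)^{v-1}]^{-1}$ near each critical point. In particular,
\begin{equation}\label{upper}
\theta_\lambda\le1-9^{-r(n+m)}.
\end{equation}

Recall that $\frac12\|W\|_F^2\ge\|UV^\T\|_*$. For each $X$ of rank at most $r$, the factorizations $X=UV^\T$ that attain equality form one nonempty orbit under the rotations $W\mapsto WO$, where $O$ is orthogonal. We call these factorizations balanced.

\begin{lemma}\label{lem-flat}
Suppose that $\Xb$ is the unique minimizer of $F_\lambda$ over the matrices of rank at most $r$. Then $\mathcal W_\lambda$ is a single orbit. Suppose further that $X(t)$ is a smooth curve of such matrices with $X(0)=\Xb$, $X'(0)\ne0$ and $F_\lambda(X(t))-F_\lambda(\Xb)=O(|t|^\kappa)$. Then $\theta_\lambda\ge1-1/\kappa$.
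\end{lemma}
\begin{proof}
The set $\mathcal W_\lambda$ consists of the balanced factorizations of $\Xb$. Let $W(t)$ be a balanced factorization of $X(t)$, so that $e(W(t))=O(|t|^\kappa)$. The map $W\mapsto UV^\T$ is Lipschitz on bounded sets, so $\dist(W(t),\mathcal W_\lambda)\ge c|t|$ for some $c>0$ and all small $t$. Along some sequence $t\to0$, the points $W(t)$ converge to a point of $\mathcal W_\lambda$. Apply \eqref{growth} at that point.
\end{proof}

\section{KL exponent below the threshold}\label{sec3}

We first determine the exponent when the convex problem has a solution of rank at most $r$. The role of strict complementarity here parallels its role in \cite{OLPW,Ding}.

\begin{proposition}\label{prop-KL}
Suppose that \eqref{convex} has a solution $\Xb$ of rank $k\le r$, and that $\A$ has the $(r+k)$-RIP with some constant less than $1$. Then $\Phi_\lambda$ has the KL property of exponent $3/4$ on $\mathcal W_\lambda$. If $k=s(\lambda)$, it has this property with exponent $1/2$. If $k<\min(s(\lambda),r)$, then $\theta_\lambda=3/4$.
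\end{proposition}
\begin{proof}
Write $\Xb=PCQ^\T$ as in \eqref{form}, and set $\Omega=(P;Q)$, $X=UV^\T$ and
\[
\Xi(X)=\begin{pmatrix}\lambda I&\nabla f(X)\\ \nabla f(X)^\T&\lambda I\end{pmatrix},\qquad\overline\Xi=\Xi(\Xb).
\]
Then $\nabla\Phi_\lambda(W)=\Xi(X)W$. The matrix $\overline\Xi$ is PSD, and its kernel is the column space of $\Omega$. Since $\min\Phi_\lambda=F_\lambda(\Xb)$, expanding $f$ at $\Xb$ and using \eqref{opt} gives
\begin{equation}\label{gap}
e:=e(W)=\tfrac12\|\A(X-\Xb)\|^2+\tfrac12\ip{\overline\Xi}{WW^\T}.
\end{equation}

Let $W$ range over a bounded set, and write $W=\Omega Z+Y$ with $\Omega^\T Y=0$. By \eqref{gap} and the RIP, both $Y$ and $X-\Xb$ are $O(\sqrt e)$. Since $X=PZZ^\T Q^\T+O(\|Y\|_F)$, we get $ZZ^\T-C=O(\sqrt e)$. Choose $W_0$ with $k$ independent columns and $W_0W_0^\T=\Omega C\Omega^\T$. Then
\[
E:=WW^\T-W_0W_0^\T=O(\sqrt e).
\]
In particular, $\mathcal W_\lambda$ is the orbit of $[W_0\ \ 0]$.

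Now let $W$ be near $\mathcal W_\lambda$. Rotations change neither $e$ nor $\|\nabla\Phi_\lambda\|_F$, so we may assume that $W=[W_0+\Delta_1\ \ W_2]$ is the point of its orbit nearest to $[W_0\ \ 0]$. Then $[W_0\ \ 0]^\T W$ is symmetric. That is, $W_0^\T\Delta_1$ is symmetric and $W_0^\T W_2=0$. Consequently
\[
\ip{EW_0}{\Delta_1}=\|W_0^\T\Delta_1\|_F^2+\|\Delta_1W_0^\T\|_F^2+O(\|\Delta_1\|_F^3).
\]
This gives $\Delta_1=O(\sqrt e)$, and then $W_2W_2^\T=O(\sqrt e)$, so $W_2=O(e^{1/4})$. If $k=s(\lambda)$, the columns of $W_2$ are orthogonal to $\ker\overline\Xi$, and \eqref{gap} gives the better bound $W_2=O(\sqrt e)$.

Take $\Delta=[\Delta_1\ \ \frac12W_2]$. Then $W\Delta^\T+\Delta W^\T=E+\Delta_1\Delta_1^\T$, so
\[
\ip{\nabla\Phi_\lambda(W)}\Delta=\|\A(X-\Xb)\|^2+\tfrac12\ip{\overline\Xi}{WW^\T}+\tfrac12\ip{\Xi(X)}{\Delta_1\Delta_1^\T}\ge e-O(e^{3/2}),
\]
where we used $\Xi(X)=\overline\Xi+O(\sqrt e)$. Hence $\|\nabla\Phi_\lambda(W)\|_F\|\Delta\|_F\ge e/2$ near $\mathcal W_\lambda$. The two bounds on $W_2$ give the exponents $3/4$ and $1/2$.

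If $k<\min(s(\lambda),r)$, take a unit vector $x\in\ker C$ and put $W(t)=[W_0\ \ t\Omega x\ \ 0]$. By \eqref{gap}, $e(W(t))=O(t^4)$. All minimizers have rank $k$, so $\dist(W(t),\mathcal W_\lambda)\ge\sigma_{k+1}(W(t))=\sqrt2|t|$ for small $t$. Thus \eqref{growth} gives $\theta_\lambda\ge3/4$.
\end{proof}

In the next two lemmas, $\A$ has the $(2r^*+1)$-RIP with constant $\delta<1/\sqrt{r^*+1}$, and
\begin{equation}\label{lam0}
\lambda_0:=\frac{3\|\A^*(\omega)\|}{1-\nu}.
\end{equation}

\begin{lemma}\label{lem-rank}
For every $\lambda>\lambda_0$ we have $s(\lambda)\le r^*$. Consequently, \eqref{convex} has a unique solution $X_\lambda$, which has rank at most $r^*$ and is continuous in $\lambda$.
\end{lemma}
\begin{proof}
The set of $\lambda>\lambda_0$ with $s(\lambda)\le r^*$ is open by the continuity of $R_\lambda$, and it contains all large $\lambda$. It suffices to show that it is closed in $(\lambda_0,\infty)$. At a limit point $\lambda$ of this set, \eqref{convex} has a solution $X=PCQ^\T$ of rank at most $r^*$.

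Put $D=(M^*-X)/\lambda$ and $\eta=\|\A^*(\omega)\|/\lambda$. Then $R_\lambda=\lambda\A^*\A(D)+\A^*(\omega)$. By \eqref{opt} and \eqref{nuc},
\[
\ip{R_\lambda}D\le\|M^*\|_*-\|X\|_*\le\lambda\sqrt{r^*}\|D\|_F.
\]
Since $\rank D\le2r^*$, it follows that $\|\A(D)\|^2\le(1+\sqrt2\eta)\sqrt{r^*}\|D\|_F$.

Suppose that $s(\lambda)>r^*$. Choose a unit vector $x$ with $M^*Qx=0$, and put $K=Pxx^\T Q^\T$. Then $\ip KD=-x^\T Cx/\lambda\le0$ and $\ip K{R_\lambda}=\lambda$. Lemma \ref{lem-angle} yields
\[
1-\eta\le\ip{\A(K)}{\A(D)}\le(1+\sqrt2\eta)\nu.
\]
Thus $1-\nu\le3\eta$, which contradicts $\lambda>\lambda_0$. This proves the first claim. Uniqueness follows from \eqref{form} and the RIP, and continuity follows from uniqueness.
\end{proof}

\begin{lemma}\label{lem-count}
There are at most $r^*$ values $\lambda>\lambda_0$ with $\rank X_\lambda<s(\lambda)$.
\end{lemma}
\begin{proof}
For $1\le j\le r^*$, let $\psi_j(\lambda)=\sigma_j(X_\lambda)+\sigma_j(R_\lambda)-\lambda$. If $\rank X_\lambda<s(\lambda)$, then $\psi_j(\lambda)=0$ for $j=s(\lambda)$. It therefore suffices to show that each of the continuous functions $\psi_j$ is strictly decreasing.

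By \eqref{form}, $X_\lambda$ and $R_\lambda$ have a simultaneous ordered singular value decomposition
\[
X_\lambda=\textstyle\sum_j\xi_ju_jv_j^\T,\qquad R_\lambda=\sum_j\rho_ju_jv_j^\T.
\]
Both matrices are semialgebraic in $\lambda$, so the decomposition can be chosen semialgebraically. After removing finitely many points, $(\lambda_0,\infty)$ splits into open intervals on each of which the decomposition is $C^1$ and $s(\lambda)$ equals a constant $s$. Fix such an interval. Put $D=-\frac{d}{d\lambda}X_\lambda$ and $K_j=u_jv_j^\T$. The product rule and orthonormality give
\[
\rank D\le2r^*,\qquad\xi_j'=-\ip{K_j}D,\qquad\rho_j'=\ip{\A(K_j)}{\A(D)}.
\]
For $\mu>\lambda$, \eqref{opt} and \eqref{nuc} give
\begin{align*}
\|\A(X_\lambda-X_\mu)\|^2&=\ip{R_\mu-R_\lambda}{X_\lambda-X_\mu}\\
&\le(\mu-\lambda)\big(\|X_\lambda\|_*-\|X_\mu\|_*\big)\le(\mu-\lambda)\sqrt{r^*}\|X_\lambda-X_\mu\|_F.
\end{align*}
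Hence $\|\A(D)\|^2\le\sqrt{r^*}\|D\|_F$. By Lemma \ref{lem-angle}, $\xi_j'\ge0$ implies $\rho_j'\le\nu<1$.

If $j\le s$, then $\rho_j'=1$, so $\psi_j'=\xi_j'<0$. If $j>s$, then $\xi_j$ vanishes identically, so $\psi_j'=\rho_j'-1<0$.
\end{proof}

\begin{theorem}\label{thm-below}
Let $r\ge r^*$, and let $\A$ have the $(r+r^*+1)$-RIP with constant $\delta<1/\sqrt{r^*+1}$. Let $\lambda_0$ be given by \eqref{lam0}, so that $\lambda_0=0$ if $\omega=0$. Then $\Phi_\lambda$ has the KL property of exponent $1/2$ at every global minimizer for all but at most $r^*$ values $\lambda>\lambda_0$. At the exceptional values, $\theta_\lambda=3/4$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-rank}, $\rank X_\lambda\le s(\lambda)\le r^*\le r$. Apply Proposition \ref{prop-KL} and Lemma \ref{lem-count}.
\end{proof}

\begin{remark}\label{rem-identity}
The number $r^*$ cannot be reduced. If $\A$ is the identity and $\omega=0$, then $X_\lambda$ is obtained from $M^*$ by soft thresholding. Proposition \ref{prop-KL} gives $\theta_\lambda=3/4$ whenever $\lambda$ is a nonzero singular value of $M^*$.
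\end{remark}

\section{KL exponent above the threshold}\label{sec4}

Throughout this section $\omega=0$. Replacing $(\A,M^*,\lambda)$ by $(c\A,c^{-2}M^*,\lambda)$ or by $(\A,cM^*,c\lambda)$, with $c>0$, only rescales the argument and the value of $\Phi_\lambda$. So to obtain the RIP of every order with constant $\delta$, it suffices that the quadratic form $\|\A(\cdot)\|^2$ have condition number at most $(1+\delta)/(1-\delta)$.

We identify $\Sy^n$ with a subspace of $\R^{n\times m}$ by appending zero columns. The orthogonal projection of $X$ onto this subspace is denoted by $X^{\rm s}$.

\subsection{A family of degenerate instances}\label{sec4.1}

Fix positive integers $q,h,g,\ell$ with $k:=r-q-h\ge0$, and put $N:=q\ell$. Suppose that $\{1,\ldots,n\}$ is partitioned into consecutive blocks $H,J,S,T$ with
\begin{equation}\label{sizes}
|H|=q,\qquad|J|=q+2(\ell+q-1),\qquad|S|=h+g,\qquad|T|\ge k.
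\end{equation}
Fix $\tau\in(0,1)$, and let
\begin{equation}\label{Bmat}
B=\Diag\big(2\lambda I,\ 0,\ (1+\tau)\lambda I,\ B_T\big),
\end{equation}
where $B_T$ is diagonal, with $k$ diagonal entries greater than $2\lambda$ and the others in $[0,\lambda]$. Let ${\rm Gr}\subset\Sy^{h+g}$ be the manifold of orthogonal projectors of rank $h$. Its dimension is $hg$.

Consider the full sampling function $\widetilde F(X):=\frac12\|X-B\|_F^2+\lambda\|X\|_*$. On PSD matrices it equals $\frac12\|X-(B-\lambda I)\|_F^2$ plus a constant. By the Eckart--Young theorem, its minimizers over PSD matrices of rank at most $r$ are
\[
\Diag\big(\lambda I,\ 0,\ \tau\lambda\Pi,\ (B_T-\lambda I)_+\big),\qquad\Pi\in{\rm Gr}.
\]
Let $\varphi$ be the minimum value. Let $\cM$ be the larger set of all matrices
\[
X(Z,Y,\Pi):=\Diag\Big(\lambda(Z;Y)(Z;Y)^\T,\ \tau\lambda\Pi,\ (B_T-\lambda I)_+\Big)
\]
with $Z\in\R^{q\times q}$, $Y\in\R^{|J|\times q}$, $Z^\T Z-Y^\T Y=I$ and $\Pi\in{\rm Gr}$. The next lemma shows that on $\cM$ the excess $\widetilde F-\varphi$ depends only on the block $X_{JH}$. The block $X_{JJ}$ will be used to hold products.

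\begin{lemma}\label{lem-EY}
For every PSD matrix $P\in\Sy^n$ of rank at most $r$,
\[
\Psi(P):=\widetilde F(P)-\varphi-2\|P_{JH}\|_F^2\ge0,
\]
with equality if and only if $P\in\cM$.
\end{lemma}
\begin{proof}
By homogeneity we may take $\lambda=1$. Write $P=(Z;Y;C)(Z;Y;C)^\T$, where the three blocks have $r$ columns and their rows are indexed by $H$, $J$ and $S\cup T$. Obtain $Z_0$ from $Z$ by replacing every singular value greater than $1$ by $1$. Put
\[
\Gamma=Z^\T Z-Z_0^\T Z_0=(Z^\T Z-I)_+,\qquad P_0=(Z_0;0;C)(Z_0;0;C)^\T.
\]
We have $\|ZZ^\T-I\|_F^2-\|Z_0Z_0^\T-I\|_F^2=\|\Gamma\|_F^2$. Expanding block by block therefore gives
\[
\widetilde F(P)-\widetilde F(P_0)=\tfrac12\|\Gamma\|_F^2+\tfrac12\|Y^\T Y\|_F^2+\tr(Y^\T Y)+\|YZ^\T\|_F^2+\ip{Y^\T Y+\Gamma}{C^\T C}.
\]
Since $\|P_{JH}\|_F^2=\|YZ^\T\|_F^2=\ip{Y^\T Y}{Z_0^\T Z_0+\Gamma}$, we obtain
\[
\Psi(P)=\big[\widetilde F(P_0)-\varphi\big]+\tfrac12\|Y^\T Y-\Gamma\|_F^2+\ip{Y^\T Y}{I-Z_0^\T Z_0}+\ip{Y^\T Y+\Gamma}{C^\T C}.
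\]
All four terms are nonnegative.

Suppose that they all vanish. The first gives $Z_0Z_0^\T=I$, $Z_0C^\T=0$ and $CC^\T=\Diag(\tau\Pi,(B_T-I)_+)$ for some $\Pi\in{\rm Gr}$. After a rotation we have $Z_0=[I\ \ 0]$. Then $Z$ is supported on the first $q$ columns and $C$ on the remaining ones. The third term shows that $Y$ is supported on the first $q$ columns. The second gives $Z^\T Z-Y^\T Y=Z_0^\T Z_0$. Hence $P\in\cM$.

Conversely, if $P\in\cM$, choose a factor with this support pattern. The $q$ singular values of $Z$ are at least $1$, so $Z_0^\T Z_0=\Diag(I_q,0)$, and all four terms vanish.
\end{proof}

Next we place $q\ell$ squarings, in triangular order, inside one Gram matrix.

\begin{lemma}\label{lem-square}
There is a linear map $\cY\colon\R^N\to\R^{2(\ell+q-1)\times q}$ and there are entries $p_1(x),\ldots,p_N(x)$ of $\cY(x)\cY(x)^\T$ such that each $p_j(x)-x_j^2$ is a (possibly empty) sum of monomials $x_ax_b$ with $\max(a,b)>j$.
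\end{lemma}
\begin{proof}
Index the variables by the pairs $(i,c)$ with $1\le i\le\ell$ and $1\le c\le q$, in lexicographic order. Put $x_{i,c}=0$ for all other integers $i$. The rows of $\cY(x)$ are
\[
\alpha_u=(x_{u-c,c})_{c=1}^q\quad(2\le u\le\ell+q),\qquad\beta_v=(x_{v+c,c})_{c=1}^q\quad(1-q\le v\le\ell-1).
\]
To the pair $(i,d)$ assign the entry
\[
\ip{\alpha_{i+d}}{\beta_{i-d}}=\sum_{c=1}^qx_{i+(d-c),c}\,x_{i-(d-c),c}.
\]
The term $c=d$ is $x_{i,d}^2$. Every other term has a factor whose first index exceeds $i$.
\end{proof}

Fix $\Pib\in{\rm Gr}$ and a smooth submanifold $\cG\subseteq{\rm Gr}$ through $\Pib$ with
\begin{equation}\label{dimG}
\dim\cG>q(q+1)/2.
\end{equation}
Tangent vectors of $\cG$ have trace zero, while $\tr\Pib=h$. Hence there is a linear map $\cC\colon\Sy^{h+g}\to\Sy^q$ with $\cC(\Pib)=I$ that maps the tangent space of $\cG$ at $\Pib$ onto $\Sy^q$.

Let $J_1$ consist of the last $2(\ell+q-1)$ indices of $J$. For $X\in\Sy^n$, let $\pi_j(X)$ be the entry of $X_{J_1J_1}$ in the position of $p_j$. Define linear maps on $\Sy^n$ by
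\begin{align*}
\cL(X)&:=\Big(\tau^{-1}\cC(X_{SS});\ \cY\big(\ip{I-\Pib}{X_{SS}},\pi_1(X),\ldots,\pi_{N-1}(X)\big)\Big)\in\R^{|J|\times q},\\
\cR(X)&:=\big(X_{HH}-q^{-1}\tr(X_{HH})I,\ \pi_N(X)\big)\in\Sy^q\times\R.
\end{align*}
These maps do not depend on $\lambda$. For $\varepsilon>0$, let $\zeta>1$ solve $\zeta^2(\zeta^2-1)=\varepsilon^2$, and put
\[
\Xb:=X\big(\zeta I,\ ((\varepsilon/\zeta)I;0),\ \Pib\big)\in\cM.
\]

\begin{lemma}\label{lem-curve}
The following statements hold for every $\varepsilon>0$.
\begin{itemize}
\item[(i)] The matrix $\Xb$ is the unique $X\in\cM$ with $X_{JH}=\varepsilon\cL(X)$ and $\cR(X)=0$.
\item[(ii)] There is a smooth curve $X(t)=X(\zeta I,Y(t),\Pi(t))\in\cM$ with $\Pi(t)\in\cG$, $X(0)=\Xb$ and $X'(0)\ne0$, such that $X(t)_{JH}=\varepsilon\cL(X(t))$ and $\|\cR(X(t))\|=O(|t|^{2^{N+1}})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Direct substitution shows that $\Xb$ is a solution. Let $X(Z,Y,\Pi)$ be any solution. Then $ZZ^\T$ is a scalar matrix, so after a rotation $Z=zI$ with $z\ge1$. Note that $\ip{I-\Pib}\Pi=\frac12\|\Pi-\Pib\|_F^2$. The equation $X_{JH}=\varepsilon\cL(X)$ says that $Y=((\varepsilon/z)\cC(\Pi);\cY(x))$ for a vector $x$ satisfying
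\begin{equation}\label{chain}
zx_1=\tfrac12\varepsilon\tau\|\Pi-\Pib\|_F^2,\qquad zx_{j+1}=\varepsilon p_j(x)\quad(1\le j<N).
\end{equation}
Moreover, $\pi_N(X)=\lambda x_N^2=0$. If $x_{j+1}=\cdots=x_N=0$, then Lemma \ref{lem-square} and \eqref{chain} give $x_j^2=p_j(x)=0$. Thus $x=0$ and $\Pi=\Pib$. Finally, $Z^\T Z-Y^\T Y=I$ forces $z=\zeta$.

(ii) For $(\Pi,x)\in\cG\times\R^N$, consider \eqref{chain} with $z=\zeta$, together with
\begin{equation}\label{comp}
(\varepsilon/\zeta)^2\big(\cC(\Pi)^2-I\big)+\cY(x)^\T\cY(x)=0.
\end{equation}
The linearization of this system at its solution $(\Pib,0)$ is
\[
(\dot\Pi,\dot x)\mapsto\big(\zeta\dot x,\ 2(\varepsilon/\zeta)^2\cC(\dot\Pi)\big)\in\R^N\times\Sy^q.
\]
This map is onto, and by \eqref{dimG} it has a nonzero kernel. The implicit function theorem gives a smooth curve of solutions $(\Pi(t),x(t))$ through $(\Pib,0)$ with $\Pi'(0)\ne0$ and $x'(0)=0$. Put $Y(t)=((\varepsilon/\zeta)\cC(\Pi(t));\cY(x(t)))$. By \eqref{comp}, $Y(t)^\T Y(t)=(\zeta^2-1)I$, so $X(t)\in\cM$. By \eqref{chain}, $X(t)_{JH}=\varepsilon\cL(X(t))$.

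Let $\mu_j=\max_{i\ge j}|x_i(t)|$. Lemma \ref{lem-square} and \eqref{chain} give $\mu_{j+1}\le c(\mu_j^2+\mu_1\mu_{j+1})$ for a constant $c$. Since $\mu_1=O(t^2)$, we have $\mu_{j+1}\le2c\mu_j^2$ for small $t$. Therefore $x_N(t)=O(|t|^{2^N})$. The claim follows because $\cR(X(t))=(0,\lambda x_N(t)^2)$.
\end{proof}

We now realize these equations by a noiseless least squares problem.

\begin{proposition}\label{prop-real}
Let $M^*,G\in\Sy^n$ be diagonal with $\rank M^*\le r$, and let $\cP\colon\Sy^n\to\Sy^n$ be linear. Assume that
\begin{itemize}
\item[(a)] $B=M^*+\ip G{M^*-\Xb}G$;
\item[(b)] $G_{JJ}=0$, and $\ip{G_{SS}}\Pi$ is constant for $\Pi\in\cG$;
\item[(c)] $\cP M^*=0$, and $\cL\cP X=\cL X$ and $\cR\cP X=\cR X$ for all $X\in\cM$ with $\ip G{X-\Xb}=0$;
\item[(d)] $16\varepsilon\sqrt r\,\|\cL\cP\|<1$.
\end{itemize}
Then the quadratic form
\begin{equation}\label{Qform}
\mathcal Q(D):=\|D\|_F^2+\ip GD^2-8\varepsilon\ip{D^{\rm s}_{JH}}{\cL\cP D^{\rm s}}+4\varepsilon^2\|\cL\cP D^{\rm s}\|_F^2+\varepsilon^2\|\cR\cP D^{\rm s}\|^2
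\end{equation}
is positive definite on $\R^{n\times m}$. If $\|\A(\cdot)\|^2=\mathcal Q$ and $y=\A(M^*)$, then $\mathcal W_\lambda$ is a single orbit and $\theta_\lambda\ge1-2^{-N-2}$.
\end{proposition}
\begin{proof}
By (d), $\mathcal Q(D)\ge\frac12\|D\|_F^2$. The rest of the proof has three steps.

\smallskip\noindent
{\bf Step 1: a lower bound for $F_\lambda$.} By (a), the functions
\[
\tfrac12\|X-M^*\|_F^2+\tfrac12\ip G{X-M^*}^2\quad\text{and}\quad\tfrac12\|X-B\|_F^2+\tfrac12\ip G{X-\Xb}^2
\]
have the same gradient. Write $L=\cL\cP X^{\rm s}$. Since $\cP M^*=0$ and $M^*_{JH}=0$, there is a constant $c_0$ such that
\begin{equation}\label{Fexp}
F_\lambda(X)=c_0+\widetilde F(X)+\tfrac12\ip G{X-\Xb}^2-4\varepsilon\ip{X^{\rm s}_{JH}}L+2\varepsilon^2\|L\|_F^2+\tfrac12\varepsilon^2\|\cR\cP X^{\rm s}\|^2.
\end{equation}

Let $\rank X\le r$, and write $X^{\rm s}=P-P_-$ with $P=(X^{\rm s})_+$. The quadratic form of $X^{\rm s}$ vanishes on the kernel of the left $n\times n$ block of $X$. This kernel has dimension at least $n-r$, so $\rank P\le r$. We have $\|X\|_*\ge\|X^{\rm s}\|_*=\tr P+\tr P_-$, as well as $\ip P{P_-}=0$ and $\ip B{P_-}\ge0$. Hence
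\[
\widetilde F(X)\ge\widetilde F(P)+\tfrac12\|X-X^{\rm s}\|_F^2+\lambda\tr P_-.
\]
Insert this into \eqref{Fexp}. Using $|\ip{(P_-)_{JH}}L|\le\|L\|_F\tr P_-$ and completing the square, we obtain
\begin{align}\label{master}
F_\lambda(X)-c_0-\varphi\ \ge\ &\Psi(P)+\tfrac12\|X-X^{\rm s}\|_F^2+\big(\lambda-4\varepsilon\|L\|_F\big)\tr P_-\nonumber\\
&+2\|P_{JH}-\varepsilon L\|_F^2+\tfrac12\ip G{X-\Xb}^2+\tfrac12\varepsilon^2\|\cR\cP X^{\rm s}\|^2.
\end{align}
Equality holds when $X=P$. At $X=\Xb$, every term on the right vanishes, by (c) and Lemmas \ref{lem-EY} and \ref{lem-curve}. Hence $F_\lambda(\Xb)=c_0+\varphi$.

\smallskip\noindent
{\bf Step 2: uniqueness of the minimizer.} Let $X$ minimize $F_\lambda$ over the matrices of rank at most $r$. Comparing $X$ with $M^*$ and using \eqref{nuc} gives
\[
\tfrac14\|X-M^*\|_F^2\le f(X)\le\lambda\sqrt r\,\|X-M^*\|_F.
\]
Since $L=\cL\cP(X^{\rm s}-M^*)$, condition (d) gives $4\varepsilon\|L\|_F<\lambda$. Thus every term on the right of \eqref{master} is nonnegative, whereas the left side is nonpositive. All the terms therefore vanish. In particular, $X=P\in\cM$ and $\ip G{X-\Xb}=0$. By (c), we also have $X_{JH}=\varepsilon\cL(X)$ and $\cR(X)=0$. Lemma \ref{lem-curve}(i) gives $X=\Xb$.

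\smallskip\noindent
{\bf Step 3: a flat curve.} Along the curve of Lemma \ref{lem-curve}(ii), the blocks $X(t)_{HH}$ and $X(t)_{TT}$ are constant. Hence (b) gives $\ip G{X(t)-\Xb}=0$. By (c) and the equality case of \eqref{master},
\[
F_\lambda(X(t))-F_\lambda(\Xb)=\tfrac12\varepsilon^2\|\cR(X(t))\|^2=O\big(|t|^{2^{N+2}}\big).
\]
The conclusion follows from Lemma \ref{lem-flat}.
\end{proof}

In both applications below, we first fix a small $\tau$ and then let $\varepsilon\to0$, with $G$ and $\cP$ remaining bounded. Then (d) eventually holds, and the condition number of $\mathcal Q$ is $1+\|G\|_F^2+o(1)$. It remains to make $G$ small.

\subsection{Exact rank setting}\label{sec4.2}

\begin{theorem}\label{thm-above}
Let $r=r^*\ge4$, $4r\le n\le m$, $1/\sqrt{r+1}<\delta<1$ and $\lambda>0$. There exist $M^*\in\R^{n\times m}$ of rank $r$ with $\sigma_1(M^*)\le3\sigma_r(M^*)$, and an operator $\A$ having the RIP of every order with constant $\delta$, with the following property. For $y=\A(M^*)$, the global minimizer of $\Phi_\lambda$ is unique up to rotation, and
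\[
\theta_\lambda\ge1-2^{-2-\delta rn/32}.
\]
\end{theorem}
\begin{proof}
By rescaling we may take $\lambda=1$. Choose
\[
g=\max(1,\lfloor\delta^2r\rfloor),\quad q=\lceil\delta r/4\rceil,\quad h=r-q,\quad\ell=\Big\lfloor\frac{n-r-g-3q+2}2\Big\rfloor,
\]
and let $B_T=0$. Then $k=0$, and the blocks in \eqref{sizes} fit into $\{1,\ldots,n\}$. Since $g\le r-1$ and $3q-2\le r$, we have $\ell\ge(n-3r)/2\ge n/8$. Hence $N\ge\delta rn/32$.

Let $\Pi_0=\Diag(I_h,0)\in{\rm Gr}$, and choose $\Pib\in{\rm Gr}$ that does not commute with $\Pi_0$. Then $\Pib$ is a regular point of the function $\ip{\Pi_0}\cdot$ on ${\rm Gr}$. Let $\cG$ be a small piece of the level set through $\Pib$, so that $\dim\cG=hg-1$. We check \eqref{dimG}. If $q=1$, then $hg-1\ge r-2>1$. If $q\ge2$, then $q<\delta r/2$, so $h>r/2$. Together with $g\ge\delta^2r/2$, this gives $hg>q^2$, and thus $hg-1\ge q^2>q(q+1)/2$.

Put $\rho=\sqrt{g/(r+g)}$. Then $\rho<\delta$: this is the hypothesis if $g=1$, and it follows from $g\le\delta^2r$ otherwise. Let $a=\rho/(1+\rho)<1/2$, and define
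\begin{align*}
E&=\Diag\big(aI,\ 0,\ a\Pi_0+(1+\tau)(I-\Pi_0),\ 0\big),\\
M^*&=B-E=\Diag\big((2-a)I,\ 0,\ (1+\tau-a)\Pi_0,\ 0\big).
\end{align*}
The matrix $M^*$ has rank $r$, and $\sigma_1(M^*)/\sigma_r(M^*)\le(2-a)/(1-a)\le3$. As $(\tau,\varepsilon)\to0$, we have $\Xb\to\Diag(I,0,0,0)$. Therefore
\[
\gamma:=\ip E{M^*-\Xb}\to ra(1-a)>0,\qquad\|E\|_F^2\to ra^2+g.
\]
The matrix $G:=E/\sqrt\gamma$ satisfies (a) and (b). Using $g/r=\rho^2/(1-\rho^2)$, we find
\begin{equation}\label{kappa}
1+\|G\|_F^2\ \to\ \frac{a+g/r}{a(1-a)}=\frac{1+\rho}{1-\rho}<\frac{1+\delta}{1-\delta}.
\end{equation}

To obtain (c), consider the linear functional
\[
\chi(X)=\tau h\ip EX-\ip E\Xb\tr X_{SS}.
\]
Every $X\in\cM$ has $\tr X_{SS}=\tau h$, so $\chi(X)=0$ if in addition $\ip G{X-\Xb}=0$. On the other hand, $\chi(M^*)\to-qha(1-a)\ne0$ as $(\tau,\varepsilon)\to0$. Thus
\[
\cP X:=X-\frac{\chi(X)}{\chi(M^*)}M^*
\]
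satisfies (c) and remains bounded.

Fix a sufficiently small $\tau$, and then a sufficiently small $\varepsilon$. Condition (d) holds, and by \eqref{kappa} the condition number of $\mathcal Q$ is less than $(1+\delta)/(1-\delta)$. Apply Proposition \ref{prop-real} and rescale.
\end{proof}

\begin{corollary}\label{cor-main}
Let $r=r^*\ge4$ and $4r\le n\le m$. Let $\Theta(\delta)$ be the supremum of $\theta_\lambda$ over all $\lambda>0$, all $M^*$ of rank $r$, and all $\A$ having the $4r$-RIP with constant $\delta$, where $y=\A(M^*)$. Then \eqref{dichotomy} holds.
\end{corollary}
\begin{proof}
Above the threshold, use Theorem \ref{thm-above} and \eqref{upper}. Remark \ref{rem-identity} gives $\Theta(\delta)\ge3/4$ for all $\delta$, and Theorem \ref{thm-below} gives equality below the threshold.

Now let $\delta=1/\sqrt{r+1}$. For $0<t<1$, the operator $\A_t(X)=(\sqrt{1-t}\,\A(X),\sqrt t\,X)$ has the $4r$-RIP with constant $(1-t)\delta$. By Lemma \ref{lem-rank}, the noiseless convex problem for $\A_t$ has a solution of rank at most $r$. These solutions are bounded, and any cluster point as $t\to0$ solves \eqref{convex} for $\A$. Proposition \ref{prop-KL} then gives $\theta_\lambda\le3/4$.
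\end{proof}

\begin{remark}
{\bf(i)} For $r\ge39$, we may take $\delta<19/119$ in Theorem \ref{thm-above}. The instance then satisfies the RIP assumption under which \cite{TPB} proves its error bound.

\smallskip\noindent
{\bf(ii)} The flat curve slows down descent methods. Let $\kappa=2^{N+2}$. Start from $W^0=W(t)$ as in the proof of Lemma \ref{lem-flat}, and put $d=\dist(W^0,\mathcal W_\lambda)$. Then $e(W^0)=O(d^\kappa)$ as $t\to0$. Suppose that the iterates satisfy
\[
\Phi_\lambda(W^{i+1})\le\Phi_\lambda(W^i)-c\|W^{i+1}-W^i\|_F^2
\]
for a fixed $c>0$. By the Cauchy--Schwarz inequality, $\|W^j-W^0\|_F^2\le j\,e(W^0)/c$. Halving the distance to $\mathcal W_\lambda$ therefore takes at least a constant times $d^{2-\kappa}$ iterations.

\smallskip\noindent
{\bf(iii)} The operator above has $nm$ measurements, but large exponents also occur with $O_\delta(r(n+m))$ measurements. Put $n_0=\lfloor2\sqrt{rn}\rfloor\in[4r,n]$, and use $n_0$ in place of $n$ in the choice of $\ell$. Let $D^\circ$ be $D$ with all entries outside its leading $n_0\times n_0$ block set to zero. Then $\mathcal Q(D)=\mathcal Q(D^\circ)+\|D-D^\circ\|_F^2$. For small $\varepsilon$, the spectrum of $\mathcal Q$ lies in an interval $[\alpha,\beta]$ with $\alpha\le1$, $\beta\ge1+\delta$ and $\beta/\alpha=(1+\delta)/(1-\delta)$.

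By \cite{CP}, a suitably scaled Gaussian operator $\A'$ with $O_\delta(r(n+m))$ measurements satisfies, with positive probability, $\|D\|_F^2\le\|\A'(D)\|^2\le(1+\delta)\|D\|_F^2$ for all $D$ of rank at most $8r$. Replace $\|D-D^\circ\|_F^2$ by $\|\A'(D-D^\circ)\|^2$. Since $\rank(D-D^\circ)\le2\rank D$, the new operator has the $4r$-RIP with constant $\delta$ after rescaling. The replacement does not decrease $F_\lambda$ on matrices of rank at most $r$, and it leaves $F_\lambda$ unchanged on the flat curve. Lemma \ref{lem-flat} gives $\theta_\lambda\ge1-2^{-2-\delta rn_0/32}$.
\end{remark}

\subsection{Intervals of parameters and spare columns}\label{sec4.3}

In Theorem \ref{thm-above}, the instance is tuned to one value of $\lambda$, which is comparable to $\sigma_r(M^*)$ for fixed $\delta$. If $\delta$ exceeds the threshold by a constant factor, a single instance works for a whole interval of parameters.

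\begin{theorem}\label{thm-interval}
Let $4r\le n\le m$, $0<\delta<1$ and $0<\lambda_1<\lambda_2$. Let $q$ and $r^*$ be integers with $1\le q\le\delta^2r/12$ and $r-2q\le r^*\le r$. There exist $M^*\in\R^{n\times m}$ of rank $r^*$, and an operator $\A$ having the RIP of every order with constant $\delta$, with the following property. For $y=\A(M^*)$ and every $\lambda\in[\lambda_1,\lambda_2]$, the global minimizer of $\Phi_\lambda$ is unique up to rotation, and
\[
\theta_\lambda\ge1-2^{-2-qn/4}.
\]
If $r^*=r-2q$, then the nonzero singular values of $M^*$ are all equal, and the conclusion holds for every $\lambda\in(0,\lambda_2]$.
\end{theorem}
\begin{proof}
Take $h=q$, $g=q+1$ and $\ell=\lfloor(n-r^*-6q+1)/2\rfloor$. Then $k=r-2q$, $|T|\ge r^*$ and $\ell\ge n/4$. Let $\cG={\rm Gr}$, which satisfies \eqref{dimG}, and let $\Pib\in{\rm Gr}$ be arbitrary. With $a=\delta/2$, define
\begin{align*}
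M^*&=\Diag\big(0,\ 0,\ 0,\ \Diag(2\lambda_2I_k,\lambda_1I_{r^*-k},0)\big),\\
E&=\Diag\big(2I,\ 0,\ (1+\tau)I,\ \Diag(aI_k,0)\big).
\end{align*}
For each $\lambda$ in the asserted range, $B:=M^*+\lambda E$ has the form \eqref{Bmat}. The corresponding matrix $\Xb$ satisfies
\[
\ip E{M^*-\Xb}=\lambda\gamma,\qquad\text{where }\gamma:=ka(1-a)-2q\zeta^2-\tau(1+\tau)q.
\]
The number $\gamma$ does not depend on $\lambda$. Since $k\ge5r/6$, we have $q\le\delta^2k/10$. Hence, as $(\tau,\varepsilon)\to0$,
\[
\gamma\to ka(1-a)-2q>\tfrac12k\delta(1-\delta),\qquad\|E\|_F^2\to6q+1+ka^2<k\delta^2.
\]
Thus $G:=E/\sqrt\gamma$ satisfies (a) and (b), and the limit of $1+\|G\|_F^2$ is less than $(1+\delta)/(1-\delta)$. Let $\cP$ set the rows and columns indexed by $T$ to zero. Then (c) holds.

None of $M^*$, $G$, $\cP$, $\cL$ and $\cR$ depends on $\lambda$. So one choice of a small $\tau$, followed by a small $\varepsilon$, gives a single form $\mathcal Q$ with the required condition number. Proposition \ref{prop-real} applies to this form for every $\lambda$ in the asserted range, with $N\ge qn/4$. Rescaling $\A$ and $M^*$ completes the proof.
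\end{proof}

\begin{remark}
The number of spare columns in Theorem \ref{thm-interval} has the optimal order. Suppose that $\omega=0$ and that $\A$ has the $2r$-RIP with constant $\delta\le1/16$. By \cite[Theorem 1]{McRae}, the solution of \eqref{convex} has rank at most $(1+25\delta^2)r^*$. So if $r-r^*\ge25\delta^2r^*$, Proposition \ref{prop-KL} gives $\theta_\lambda\le3/4$ for all $\lambda>0$. When $\delta^2r\ge12$, Theorem \ref{thm-interval} shows that $2\lfloor\delta^2r/12\rfloor$ spare columns are not enough.
\end{remark}

\section{Conclusion}\label{sec5}

For noiseless observations with $r=r^*\ge4$ and $4r\le n\le m$, the worst-case KL exponent of \eqref{factored} at global minimizers is $3/4$ when the $4r$-RIP constant is at most $1/\sqrt{r+1}$. For any larger constant it is exponentially close to $1$ in the dimension. The statement of Tao, Pan and Bi that the exponent is $1/2$ for almost all $\lambda$ extends to partial sampling when $\delta<1/\sqrt{r+1}$, and it can fail once $\delta\ge\sqrt{12/r}$.

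Our lower bounds use specially designed operators and make no claim about random ones. We have not determined the exact constant for the statement about almost all $\lambda$, the behavior above the threshold for $r\le3$, or the dependence of $\log\frac1{1-\Theta(\delta)}$ on $\delta$ and on $m/n$.

\end{document}
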